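\documentclass[11pt]{article}
\usepackage{fullpage,url,natbib}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathop{\mathbb{E}}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mathe}{\mathrm{e}}
\newcommand{\pred}[1]{\boldsymbol{1}[#1]}
\newcommand{\Agr}{\mathrm{Agr}}
\newcommand{\cP}{c_{\mathrm{P}}}
\newcommand{\cM}{c_{\mathrm{M}}}
\newcommand{\cL}{c_{\mathrm{L}}}

\title{Decoupling Maxima on Clique-Free Dependency Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expected maximum of pairwise independent nonnegative random variables
is at least a constant fraction of that of their independent copies.
Suppose only that among any $\omega+1$ of the variables some two are
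independent, where $\omega\ge2$; that is, the graph of dependent pairs has
clique number at most $\omega$. We show that the best fraction valid for all
such graphs is exactly $\kappa/\omega$, where
$\kappa=2/(3(1-\mathe^{-2}))=0.771\ldots$.
The main work is the construction of extremal examples.
It also shows that requiring mutual independence on every edgeless set of
vertices helps little. The best fraction is then $(\kappa+O(1/\omega))/\omega$,
and events whose probabilities have an arbitrarily large sum can still have
a union of probability arbitrarily close to $1/\omega$.
In contrast, if each variable is independent of all its non-neighbors jointly,
the best fraction is $1/\omega$.
\end{abstract}

\setcounter{section}{-1}
\section{Prolegomenon}
This note starts from the decoupling inequality of \citet{Kontorovich23},
which also appears in \citet{BlanchardCK24}. It compares pairwise independent
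variables with their independent copies and has the constant $1/2$.
The better constant $1/1.299$ follows from \citet{Caragiannis21}.
Our concern is what happens when some pairs are dependent, and we claim
nothing new for the pairwise independent case itself.

Proposition~\ref{prop:lower} combines the argument of \citet{DawsonSankoff67}
with the theorem of \citet{Turan41}. Its closest relative known to us is due to
\citet{Dohmen10}, whose Bonferroni-type lower bounds carry the same factor
$1/\omega$ but require the complement of the graph to be chordal.
Our main contribution is the construction in Propositions~\ref{prop:host}
and~\ref{prop:trade}, together with the examples it produces.

\section{Motivation}
Let $X=(X_v)_{v\in V}$ be a finite family of nonnegative integrable random
variables. Let the $\tilde X_v$ be mutually independent, with $\tilde X_v$
distributed as $X_v$. We are interested in inequalities of the form
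\begin{equation}
\label{eq:dec}
\E\max_{v\in V}X_v\ \ge\ c\,\E\max_{v\in V}\tilde X_v .
\end{equation}
\citet{Kontorovich23} proved \eqref{eq:dec} under pairwise independence and
showed that some violations of this hypothesis can be absorbed.
To see how far this can be taken, we confine the violations to the edges of a
graph $G$ on $V$ and put no restriction on their strength.
Call a set of vertices \emph{stable} if it spans no edge.
There are three natural hypotheses, listed from weakest to strongest:
\begin{itemize}
\item[(P)] $X_u$ and $X_v$ are independent whenever $u\ne v$ are non-adjacent.
\item[(M)] For every stable set $I$, the variables $(X_v)_{v\in I}$ are mutually
independent.
\item[(L)] Each $X_v$ is independent of the vector of all $X_u$ with $u\neq v$
non-adjacent to $v$.
\end{itemize}
Condition (M) is what the coloring method of \citet{Janson04} uses, and (L) is
the independence hypothesis of the local lemma \citep{ErdosLovasz75}.

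Under (P), Proposition~5 of \citet{Kontorovich23} gives $c=1/(2\Delta+2)$,
where $\Delta$ is the maximum degree. Restricting to a random stable set and
applying \citet{Caragiannis21} gives $c=1/(1.299\chi_f)$, where $\chi_f$ is the
fractional chromatic number. Both parameters are unbounded on triangle-free
graphs. Comparisons with additive error, such as that of \citet{Isaev21},
require that adjacent variables are rarely large together.

The one evident obstruction to \eqref{eq:dec} is a clique. If the variables on
a clique of size $\omega$ all equal the same $\mathrm{Bernoulli}(\eps)$ variable
and the others vanish, then (L) holds, and letting $\eps\to0$ forces
$c\le1/\omega$.

Fix an integer $\omega\ge2$ for the rest of the note. Let $\cP,\cM,\cL$ be the
largest constants for which \eqref{eq:dec} holds on \emph{all} graphs of clique
number at most $\omega$ under (P), (M), (L), respectively.
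With $\kappa=2/(3(1-\mathe^{-2}))$, we prove that
\[
\cP=\frac\kappa\omega,
\qquad
\frac\kappa\omega\le\cM\le\frac\kappa\omega\Bigl(1+\frac4\omega\Bigr),
\qquad
\cM<\cL=\frac1\omega .
\]
For large $\omega$, then, mutual independence on all stable sets is
asymptotically worth no more than independence of the non-adjacent pairs.

\section{The Bernoulli case}
Suppose that $X_v\sim\mathrm{Bernoulli}(p_v)$, and write $Z=\sum_vX_v$ and
$\tilde Z=\sum_v\tilde X_v$. The expectations in \eqref{eq:dec} become
$\P(Z>0)$ and $\P(\tilde Z>0)$. Both equal $1$ if some $p_v=1$, and vertices
with $p_v=0$ may be deleted, so we assume that $0<p_v<1$. Put
\[
\lambda_v=-\log(1-p_v),\qquad \Lambda=\sum_v\lambda_v,
\qquad\text{so that}\quad \P(\tilde Z>0)=1-\mathe^{-\Lambda}.
\]

\paragraph{Decoupling from below.}
Define
\[
f(\lambda)=\frac{\lambda(2j-\lambda)}{j(j+1)}
\qquad\text{for }\lambda\in[j-1,j],\quad j=1,2,\ldots.
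\]
This function is continuous and increasing, and $f(j)=j/(j+1)$ at integers.

\begin{proposition}
\label{prop:lower}
Suppose that $G$ has clique number at most $\omega$ and that
$\E[X_uX_v]\le p_up_v$ for all non-adjacent $u\ne v$. Then
\[
\P(Z>0)\ \ge\ \frac{f(\Lambda)}{\omega}\ \ge\ \frac\kappa\omega\,\P(\tilde Z>0).
\]
\end{proposition}
\begin{proof}
Let $\xi_v$ be a $\mathrm{Poisson}(\lambda_v)$ variable conditioned to be
positive, with the $\xi_v$ independent of each other and of $X$.
Then $N_v=X_v\xi_v$ is $\mathrm{Poisson}(\lambda_v)$, and for non-adjacent
$u\neq v$,
\[
\E[N_uN_v]=\E[X_uX_v]\,\frac{\lambda_u\lambda_v}{p_up_v}\le\lambda_u\lambda_v .
\]
Replace each vertex $v$ by $N_v$ pairwise non-adjacent copies, joining copies of
$u$ and $v$ exactly when $uv$ is an edge. The resulting random graph has clique
number at most $\omega$. Let it have $N$ vertices and $D$ non-adjacent pairs.
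Then $\E N=\Lambda$ and
\[
\E D\le\sum_v\frac{\lambda_v^2}2+\sum_{\{u,v\}:\,u\ne v}\lambda_u\lambda_v
=\frac{\Lambda^2}2 .
\]
Tur\'an's theorem says that among $N$-vertex graphs of clique number at most
$\omega$, the number of edges is maximized by a complete $\omega$-partite graph
(possibly with empty parts). Hence $D\ge\sum_{i=1}^\omega\binom{s_i}2$ for some
integers $s_i\ge0$ with sum $N$. For integers $s$ and $j$ we have
$(s-j)(s-j-1)\ge0$, that is, $\binom s2\ge js-\binom{j+1}2$.
Since $N=D=0$ when $Z=0$, it follows that
\[
jN-D\le\omega\binom{j+1}2\pred{Z>0}.
\]
Taking expectations with $j=\lceil\Lambda\rceil$ proves the first inequality.

For the second, put $g(\lambda)=f(\lambda)-\kappa(1-\mathe^{-\lambda})$.
On $(j-1,j)$ we have $g''\le-2/(j(j+1))+\kappa\mathe^{1-j}<0$, because
$j(j+1)\mathe^{1-j}\le6/\mathe<2/\kappa$. So it suffices to check that $g\ge0$
at the integers. There, $g(0)=g(2)=0$, $g(1)>0.5-0.49$, $g(3)>0.75-0.74$, and
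$g(j)\ge0.8-\kappa>0$ for $j\ge4$.
\end{proof}

This bound looks wasteful, since it never exceeds $1/\omega$, however large
$\Lambda$ is. For it to be tight, the set $\{v:X_v=1\}$ should usually be empty
and should otherwise span a complete $\omega$-partite graph. At the same time,
two vertices in the same part should look like a typical pair of vertices of
$G$. We now build graphs that allow this without creating larger cliques.

\paragraph{The host graph.}
\begin{proposition}
\label{prop:host}
For every integer $m\ge1$ and every $\delta\in(0,1)$ there are arbitrarily large
graphs $G$ of clique number at most $\omega$, each with a family of stable sets
called \emph{generic}, such that the following hold.
\begin{itemize}
\item[(a)] For $0\le s\le m$, at least a $1-\delta$ fraction of all $s$-element
sets of vertices are generic.
\item[(b)] Every graph $F$ with at most $m$ vertices and clique number at most
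$\omega$ has a random embedding $\psi$ as an induced subgraph of $G$ such that,
for every stable set $J$ of $F$, the image $\psi(J)$ is uniformly distributed
over the generic sets of size $|J|$.
\end{itemize}
\end{proposition}
\begin{proof}
Take integers $T,q\ge\max\{m,3\}$. A \emph{pattern} is a graph on $[T]$ with
clique number at most $\omega$. A \emph{slot} is a pair $(e,H)$, where $H$ is a
pattern and $e$ is an edge of $H$. Let $C$ be the set of all unordered pairs of
slots $\{(e,H),(e',H')\}$ with $H\ne H'$. For a slot $\alpha$, put
\[
C_\alpha=\{c\in C:\alpha\in c\}.
\]
This set is nonempty, since at least two patterns have an edge.
For $x,y\in[q]^C$, let $\Agr(x,y)=\{c\in C:x(c)=y(c)\}$.

The vertex set of $G$ is $[T]\times[q]^C$, and we call $i$ the \emph{type} of
the vertex $(i,x)$. Join $(i,x)$ to $(j,y)$ if $i\ne j$ and
\[
\Agr(x,y)=C_\alpha\quad\text{for some slot of the form }\alpha=(\{i,j\},H).
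\]
For each edge fix one such slot, its \emph{witness}.

To bound the clique number, consider a triangle $(i,x),(j,y),(k,z)$ whose edges
have the witnesses
\[
\alpha=(\{i,j\},H),\qquad\beta=(\{i,k\},H'),\qquad\gamma=(\{j,k\},H'').
\]
Suppose that $H\ne H'$. Then $c=\{\alpha,\beta\}$ lies in $C_\alpha\cap C_\beta$,
so $y(c)=x(c)=z(c)$. Thus $c\in\Agr(y,z)=C_\gamma$, which means that
$\gamma\in\{\alpha,\beta\}$. This is impossible, as $i,j,k$ are distinct.
So any two incident edges of a clique have witnesses with the same pattern, and
therefore all its edges do. The types of its vertices form a clique of that
pattern, so there are at most $\omega$ of them.

Call a set of vertices generic if any two of its members $(i,x),(j,y)$ satisfy
$i\ne j$ and $\Agr(x,y)=\emptyset$. Generic sets are stable because no
$C_\alpha$ is empty. For $s\le m$, the probability that $s$ independent uniform
vertices are distinct and form a generic set is at least
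\[
1-\binom m2\Bigl(\frac1T+\frac{|C|}q\Bigr).
\]
Conditioning on distinctness can only increase it. Since $C$ does not depend on
$q$, we obtain (a) by choosing $T$ large and then any sufficiently large $q$.

For (b), choose a uniformly random injection $\tau:V(F)\to[T]$. Let $H$ be the
pattern whose edges are the images of the edges of $F$. Each $c\in C$ contains
at most one slot with pattern $H$. Given $\tau$, and independently for each $c$,
choose the values $(x_u(c))_{u\in V(F)}$ in $[q]$ as follows.
\begin{itemize}
\item If $c$ contains no slot with pattern $H$, choose them uniformly subject to
being distinct.
\item If $c$ contains the slot $(\{\tau(u),\tau(v)\},H)$, choose them uniformly
subject to $x_u(c)=x_v(c)$ and to there being no other coincidence.
\end{itemize}
Put $\psi(u)=(\tau(u),x_u)$. For $u\ne v$, the set $\Agr(x_u,x_v)$ equals
$C_{(\{\tau(u),\tau(v)\},H)}$ if $uv$ is an edge of $F$, and is empty otherwise.
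So $\psi$ is an induced embedding.

Finally, let $J$ be stable in $F$, and condition on $\tau$. In both cases above,
the values $(x_u(c))_{u\in J}$ are distinct, and their law is invariant under
permutations of $[q]$. They therefore form a uniformly random injection
$J\to[q]$, independently for each $c$ and whatever $\tau$ is.
The restriction of $\tau$ to $J$ is also a uniformly random injection.
Hence $\psi(J)$ is a uniformly random generic set of size $|J|$.
\end{proof}

\paragraph{Trading one configuration for another.}
Let $\phi_k(F)$ be the number of stable $k$-sets of a graph $F$, and let
$\Phi_F(x)=\sum_{k\ge0}\phi_k(F)x^k$ be its independence polynomial.
The edgeless graph $E_s$ on $s$ vertices has $\Phi_{E_s}=(1+x)^s$.
In particular, the graph $\emptyset=E_0$ with no vertices has $\Phi_\emptyset=1$.
By a \emph{trade} we mean a polynomial identity
\begin{equation}
\label{eq:trade}
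\sum_{s\ge0}a_s(1+x)^s=\sum_Fb_F\,\Phi_F(x)
\end{equation}
with finitely many terms and nonnegative coefficients $a_s,b_F$, in which every
$F$ has clique number at most $\omega$. The basic example uses the complete
$\omega$-partite graph $K_{\omega\times s}$ with parts of size $s\ge1$.
Each of its nonempty stable sets lies in exactly one part, so
\begin{equation}
\label{eq:fold}
(1+x)^s=\frac1\omega\,\Phi_{K_{\omega\times s}}(x)
+\Bigl(1-\frac1\omega\Bigr)\Phi_\emptyset(x).
\end{equation}
On the host graph, a trade can be carried out without changing the distribution
on any stable set.

\begin{proposition}
\label{prop:trade}
For all large $n$, let $\sigma_n$ be an exchangeable law on $\{0,1\}^n$, and let
$Y_n$ be the number of ones under $\sigma_n$. Suppose that $\P(Y_n=s)\to\pi_s$
for every $s$, where $\sum_s\pi_s=1$. Take a trade with $a_s\le\pi_s$ for all
$s$, and let $\eps>0$. Then there are arbitrarily large $n$, graphs $G$ on $[n]$
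with clique number at most $\omega$, and Bernoulli vectors $X$ such that
\begin{itemize}
\item[(i)] for every stable set $I$, the law of $(X_v)_{v\in I}$ is the marginal
of $\sigma_n$ on $I$;
\item[(ii)] $\P(Z=0)\ge\pi_0-a_0+b_\emptyset-\eps$.
\end{itemize}
In particular, one can have (i) together with
\begin{equation}
\label{eq:folded}
\P(Z>0)\le\frac{1-\pi_0}\omega+\eps .
\end{equation}
\end{proposition}
\begin{proof}
Let $m\ge1$ bound every $s$ and every $|V(F)|$ occurring in the trade, and let
$\delta>0$ be small. Take $G$ from Proposition~\ref{prop:host}, with $n$ so large
that $\P(Y_n=s)\ge(1-\delta)a_s$ for $s\le m$. Identify vectors in $\{0,1\}^n$
with sets $W$ of vertices. Let $\mu_F$ be the law of $\psi(V(F))$, and define
\[
\nu=\sigma_n+(1-\delta)^2\Bigl(\sum_Fb_F\,\mu_F-\sum_sa_s\,\mu_{E_s}\Bigr).
\]
Given that $|W|=s$, the law $\sigma_n$ is uniform on all $s$-sets, while
$\mu_{E_s}$ is uniform on the generic ones. By Proposition~\ref{prop:host}(a),
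$\sigma_n\ge(1-\delta)^2\sum_sa_s\mu_{E_s}$ pointwise. Hence $\nu\ge0$.

Let $I$ be a stable $k$-set of $G$. Let $\rho(I)$ be the reciprocal of the number
of generic $k$-sets if $I$ is generic, and $0$ otherwise. We have
$I\subseteq\psi(V(F))$ exactly when $I=\psi(J)$ for a stable $k$-set $J$ of $F$,
and this $J$ is unique. So Proposition~\ref{prop:host}(b) gives
\[
\mu_F(W\supseteq I)=\phi_k(F)\,\rho(I).
\]
Comparing the coefficients of $x^k$ in \eqref{eq:trade}, we find that
$\nu(W\supseteq I)=\sigma_n(W\supseteq I)$. The case $I=\emptyset$ shows that
$\nu$ is a probability measure; let $X$ have this law. Subsets of stable sets are
stable, so inclusion--exclusion yields (i). Moreover,
\[
\P(Z=0)=\P(Y_n=0)+(1-\delta)^2(b_\emptyset-a_0),
\]
which gives (ii) for $\delta$ small and $n$ large.

For the last assertion, multiply \eqref{eq:fold} by $\pi_s$ and sum over
$1\le s\le\ell$. This trade has $a_0=0$ and
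$b_\emptyset=(1-1/\omega)\sum_{s=1}^\ell\pi_s$. Take $\ell$ large and apply (ii)
with $\eps/2$.
\end{proof}

\paragraph{Optimality.}
We can now show that the function $f/\omega$ in Proposition~\ref{prop:lower} is
optimal over its whole range.

\begin{proposition}
\label{prop:sharp}
For all $\lambda,\eps>0$ there are arbitrarily large $n$ and
$\mathrm{Bernoulli}(\lambda/n)$ variables $X_1,\ldots,X_n$ that satisfy
\textup{(P)} for a graph of clique number at most $\omega$ and have
\[
\P(Z>0)\le\frac{f(\lambda)}\omega+\eps .
\]
Here $\Lambda=-n\log(1-\lambda/n)$ is at least $\lambda$ and tends to $\lambda$.
\end{proposition}
\begin{proof}
Put $j=\lceil\lambda\rceil$ and $\lambda'=\lambda(n-1)/n$, so that
$j-1\le\lambda'\le j$ for large $n$. We use the extremal law for the
Dawson--Sankoff bound:
\[
\P(Y_n=j)=\frac{\lambda(j-\lambda')}j,\qquad
\P(Y_n=j+1)=\frac{\lambda(\lambda'-j+1)}{j+1},
\]
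with the remaining mass at $0$. The two displayed probabilities have a sum
tending to $f(\lambda)<1$, so the definition is valid for large $n$.
A direct computation gives $\E Y_n=\lambda$ and
$\E[Y_n(Y_n-1)]=\lambda\lambda'=n(n-1)(\lambda/n)^2$.
Hence the corresponding exchangeable law $\sigma_n$ has pairwise independent
$\mathrm{Bernoulli}(\lambda/n)$ coordinates.\footnote{At $\lambda=2$, this
classical law already has $\P(Z>0)/\P(\tilde Z>0)\to\kappa$. That is why $\kappa$
appears here rather than the larger value $\mathe/(2(\mathe-1))=0.790\ldots$
conjectured by \citet{Kontorovich23} for the pairwise independent case.}
Now apply \eqref{eq:folded}, with $1-\pi_0=f(\lambda)$.
\end{proof}

\section{Positive real case}
We return to nonnegative integrable $X_v$. As in \citet{Kontorovich23}, the
Bernoulli bound carries over by integrating over thresholds.

\begin{proposition}
\label{prop:real}
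Let $\omega\ge2$, and suppose that among any $\omega+1$ of the nonnegative
integrable variables $X_v$ some two are independent. Then
\[
\E\max_vX_v\ \ge\ \frac{2}{3(1-\mathe^{-2})\,\omega}\,\E\max_v\tilde X_v .
\]
For every such $\omega$ the constant is optimal, even for identically distributed
Bernoulli variables. In other words, $\cP=\kappa/\omega$.
\end{proposition}
\begin{proof}
The graph of dependent pairs has clique number at most $\omega$. For each $t>0$,
Proposition~\ref{prop:lower} applies to the indicators $\pred{X_v>t}$ and gives
\[
\P\Bigl(\max_vX_v>t\Bigr)\ge\frac\kappa\omega\,\P\Bigl(\max_v\tilde X_v>t\Bigr).
\]
Integrate over $t\in(0,\infty)$. For optimality, take $\lambda=2$ in
Proposition~\ref{prop:sharp}. Then $\P(Z>0)\le2/(3\omega)+\eps$, while
$\P(\tilde Z>0)\ge1-\mathe^{-2}$.
\end{proof}

\paragraph{Relaxing pairwise independence.}
The inequality needs only that $\P(X_u>t,X_v>t)\le\P(X_u>t)\P(X_v>t)$ for the
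non-adjacent pairs of a graph of clique number at most $\omega$.
This graph may even depend on $t$.

\section{Back to Bernoulli: beyond pairs}
Can a stronger hypothesis remove the factor $\kappa$?
Suppose that $G$ is $\omega$-colorable and (M) holds. Some color class has
$\sum\lambda_v\ge\Lambda/\omega$, and so
\[
\P(Z>0)\ge1-\mathe^{-\Lambda/\omega}\ge\frac1\omega\,\P(\tilde Z>0).
\]
Thus $\P(Z>0)\to1$ as $\sum_vp_v\to\infty$, and the decoupling constant is
$1/\omega$. Both conclusions fail when only the clique number is bounded.

\paragraph{Mutual independence on stable sets.}
\begin{proposition}
\label{prop:union}
For all $\lambda,\eps>0$ there is a Bernoulli vector that satisfies \textup{(M)}
for a graph of clique number at most $\omega$ and has
\[
\sum_vp_v=\lambda,\qquad
\P(Z>0)\le\frac{1-\mathe^{-\lambda}}\omega+\eps .
\]
The infimum of $\P(Z>0)$ over all Bernoulli vectors with $\sum_vp_v=\lambda$ that
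satisfy \textup{(M)} for such a graph tends to $1/\omega$ as $\lambda\to\infty$.
\end{proposition}
\begin{proof}
In Proposition~\ref{prop:trade}, let $\sigma_n$ be the product of $n$
$\mathrm{Bernoulli}(\lambda/n)$ laws. Then $\pi$ is $\mathrm{Poisson}(\lambda)$,
property (i) gives (M), and \eqref{eq:folded} gives the bound. In the other
direction, Proposition~\ref{prop:lower} and $\Lambda\ge\sum_vp_v$ give
$\P(Z>0)\ge f(\lambda)/\omega$, which tends to $1/\omega$.
\end{proof}

For example, there are events indexed by a triangle-free graph, mutually
independent on each stable set, such that a million of them occur on average and
yet with probability at least $1/2$ none occurs.

To lower the decoupling constant under (M), we need trades other than
\eqref{eq:fold}.

\begin{proposition}
\label{prop:mutual}
For every $\omega\ge2$,
\[
\frac\kappa\omega\le\cM\le\frac\kappa\omega\Bigl(1+\frac4\omega\Bigr)
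\qquad\text{and}\qquad
\cM<\frac1\omega .
\]
\end{proposition}
\begin{proof}
The lower bound is $\cM\ge\cP$. For both upper bounds, we apply
Proposition~\ref{prop:trade} to the product of $n$ $\mathrm{Bernoulli}(2/n)$
laws, so that $\pi_s=\mathe^{-2}2^s/s!$. The resulting vectors satisfy (M) and
have $\P(\tilde Z>0)\ge1-\mathe^{-2}$. Write $h=1/\omega\le1/2$.

Let $rK_\omega$ be the disjoint union of $r$ cliques of size $\omega$, so that
$\Phi_{rK_\omega}=(1+\omega x)^r$ and $0K_\omega=\emptyset$.
Since $1+x=(1-h)+h(1+\omega x)$, we have
\begin{equation}
\label{eq:thin}
(1+x)^s=\sum_{r\ge0}B(s,r)\,\Phi_{rK_\omega},
\qquad B(s,r)=\binom srh^r(1-h)^{s-r}.
\end{equation}
Put $\theta=\frac23(1-h)$ and $w_r=\sum_{s=0}^\ell\pi_sB(s,r)$.
Expand $\sum_{s\le\ell}\pi_s(1+x)^s-\theta(1+x)^3$ by \eqref{eq:thin}, and add
back $\theta(1+x)^3$ using \eqref{eq:fold}:
\begin{equation}
\label{eq:mixed}
\sum_{s=0}^\ell\pi_s(1+x)^s
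=\sum_{r\ge0}\bigl(w_r-\theta B(3,r)\bigr)\Phi_{rK_\omega}
+\theta h\,\Phi_{K_{\omega\times3}}+\theta(1-h)\,\Phi_\emptyset .
\end{equation}
We check that the coefficients are nonnegative when $\ell$ is large.
For $r\ge4$ this is clear. For $r=0,1,2,3$, the numbers $\theta B(3,r)$ are
\[
\tfrac23(1-h)^4,\qquad2h(1-h)^3,\qquad2h^2(1-h)^2,\qquad\tfrac23h^3(1-h).
\]
Each is at most $(1-h)^2(2h)^r/r!$, the last because $h\le1/2$.
On the other hand, $w_r\to\mathe^{-2h}(2h)^r/r!$ as $\ell\to\infty$, and
$\mathe^{-2h}>(1-h)^2$. So \eqref{eq:mixed} is a trade for large $\ell$.
It has $a_0=\pi_0$ and
\[
b_\emptyset=w_0-\theta(1-h)^3+\theta(1-h)=w_0+\tfrac23(1-h)^2h(2-h).
\]
Choose $\ell$ and $\eps$ so that also $w_0-\eps\ge(1-h)^2$.
Proposition~\ref{prop:trade} then gives
\[
\P(Z>0)\le h(2-h)\Bigl(1-\tfrac23(1-h)^2\Bigr)\le\tfrac23h(1+4h).
\]
Dividing by $1-\mathe^{-2}$ proves the first upper bound.

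For the strict inequality, let $F$ be the disjoint union of a $6$-cycle and
$K_\omega$. Its clique number is $\omega$, and we may write
\[
\Phi_F=(1+6x+9x^2+2x^3)(1+\omega x)=\sum_{s\ge0}d_s(1+x)^s,
\]
with $d_s=0$ for $s>4$. Setting $x=-1$ and $x=0$ gives $d_0=2-2\omega$ and
$\sum_{s\ge1}d_s=2\omega-1$.\footnote{What matters is that $1-\Phi_F(-1)$, the
Euler characteristic of the complex of stable sets, exceeds the clique number.
\citet{Dohmen10} uses graphs with the complementary property to show that his
inequality can fail without chordality.}
Fix $\eta>0$ with $\eta d_s\le\pi_s$ for $1\le s\le4$. For $\ell\ge4$,
\[
\sum_{s=1}^\ell\pi_s(1+x)^s
=\eta\,\Phi_F+\eta(2\omega-2)\,\Phi_\emptyset
+\sum_{s=1}^\ell(\pi_s-\eta d_s)(1+x)^s .
\]
Substituting \eqref{eq:fold} into the last sum yields a trade with $a_0=0$ and
\[
b_\emptyset=\eta(2\omega-2)+(1-h)\Bigl(\sum_{s=1}^\ell\pi_s-\eta(2\omega-1)\Bigr)
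=(1-h)\Bigl(\eta+\sum_{s=1}^\ell\pi_s\Bigr).
\]
For $\ell$ large and $\eps$ small, Proposition~\ref{prop:trade} gives
$\P(Z>0)\le h(1-\mathe^{-2})-(1-h)\eta/2$. Hence $\cM<h$.
\end{proof}

\paragraph{Joint independence from the non-neighbors.}
Condition (L) rules out both kinds of example.

\begin{proposition}
\label{prop:local}
If a Bernoulli vector satisfies \textup{(L)} for a graph of clique number at most
$\omega$, where $\omega\ge2$, then
\[
\P(Z>0)\ \ge\ \frac\Lambda{\Lambda+\omega}\ \ge\ \frac1\omega\,\P(\tilde Z>0).
\]
Consequently, under \textup{(L)} the best constant in \eqref{eq:dec} is
$1/\omega$ on every graph of clique number exactly $\omega$, and $\cL=1/\omega$.
\end{proposition}
\begin{proof}
Let $A_v$ be the event that $X_u=0$ for all $u\ne v$ non-adjacent to $v$.
It is independent of $X_v$, so
\[
\P(X_v=1,\,A_v)=\frac{p_v}{1-p_v}\,\P(X_v=0,\,A_v)\ge\lambda_v\,\P(Z=0).
\]
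The vertices $v$ for which both $X_v=1$ and $A_v$ hold form a clique, which is
empty when $Z=0$. Summing over $v$ gives $\omega\,\P(Z>0)\ge\Lambda\,\P(Z=0)$,
which is the first inequality. The second follows from
\[
\frac{\omega\Lambda}{\Lambda+\omega}\ge\frac{2\Lambda}{\Lambda+2}
\ge1-\mathe^{-\Lambda},
\]
where the last step is equivalent to $\tanh(\Lambda/2)\le\Lambda/2$.
For real variables, the indicators $\pred{X_v>t}$ inherit (L), and we integrate
over $t$ as before. The clique example in Section~1 shows optimality.
\end{proof}

We have not determined $\cM$ for any fixed $\omega\ge2$. Also, the graphs of
Proposition~\ref{prop:host} are very large, and we do not know how many events
are needed in Proposition~\ref{prop:union} as a function of $\lambda$.

\end{document}
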